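# Almost-Linear Bisimulation Metrics without an Embedding Assumption: Discount-Sandwich Guarantees and Two-Sided Certificates on All Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The bisimulation metric $d_\gamma$ of an $n$-state Markov decision process solves a system of $n^2$ coupled transport equations. A recent sub-quadratic method updates only the pairs retrieved by an index, and every other pair keeps its initial error. We show that all pairs can be handled in almost-linear time, with no assumption on the geometry of the metric. For every MDP with boundedly many actions and bounded transition support, a deterministic algorithm running in time $n^{1+o(1)}$ builds a pseudometric $\hat d$, with query time $n^{o(1)}$, such that
$$d_{(1-\varepsilon)\gamma}\le\hat d\le d_\gamma,\qquad \varepsilon=o(1).$$
There is no additive error, and the time bound does not depend on the horizon $1/(1-\gamma)$. At a fixed discount, two runs enclose every distance $d$ between bounds of order $d^{1\pm o(1)}$, even when $d$ is exponentially small. The construction also gives a state aggregation of certified diameter and bicriteria-optimal size. Some slack in the discount appears necessary: a truly sub-quadratic multiplicative approximation of even one distance would give an exponential saving over exhaustive search for general circuit satisfiability.

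## 1 Introduction

State abstraction needs a measure of how much is lost when two states are merged. The bisimulation metric of Ferns, Panangaden and Precup (2004) is the standard choice. It vanishes exactly on bisimilar states, bounds differences of optimal values, and is the target of several representation-learning methods.

Its zero set can be found in near-linear time by partition refinement. Computing its values is much more expensive, because the distance between two states depends on the distances between their successors. These dependencies can reach a constant fraction of all pairs even when each state has two successors.

Shihab and Mondal (2026) ask whether a sub-quadratic computation can retain a provable relation to the exact metric. They choose pairs with a nearest-neighbor index over an embedding and iterate on those pairs only. Their enclosure is always valid, but they prove that its global error equals the initial error on the omitted pairs. They also need an informative embedding, which is close to the object one is trying to compute.

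A natural remedy is to compress the iterate after each sweep, so that omitted distances are inferred from a small representation. Two difficulties arise. Compression distorts distances, and the distortion compounds. Compression also requires finding the close pairs, which takes quadratic time in a metric that is available only through distance queries.

We resolve both difficulties. Our contributions are the following.

- We give a deterministic almost-linear algorithm whose output lies between $d_{(1-\varepsilon)\gamma}$ and $d_\gamma$ on every pair (Theorem 1). It compresses once per $h$ sweeps, so a distortion $K$ amounts to a factor $K^{1/h}$ in the discount. The main step is a search for close pairs under $h$ nested transport problems with $K=2^{o(h)}$.
- For deterministic MDPs we reduce $\varepsilon$ to nearly $1/\log n$ (Theorem 2).
- We show that removing the slack, or making it smaller than every inverse polylogarithm, would speed up circuit satisfiability exponentially (Proposition 3).
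- We derive two-sided certificates that are informative on every pair, and an aggregation that competes with the best one for the exact metric (Corollaries 4 and 5).

The results are asymptotic, and we report no experiments.

## 2 Setup and Related Work

An MDP has a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $A$ actions, rewards $R(s,a)\in[0,1]$, and transition distributions $P(\cdot\mid s,a)$ with at most $m$ successors each. For $\gamma\in(0,1)$ and $f:\mathcal S^2\to\mathbb R_{\ge0}$, let
$$(T_\gamma f)(s,t)=\max_{a}\Big[\,|R(s,a)-R(t,a)|+\gamma\min_{\pi}\sum_{s',t'}\pi(s',t')f(s',t')\Big],$$
where $\pi$ ranges over the couplings of $P(\cdot\mid s,a)$ and $P(\cdot\mid t,a)$. The bisimulation metric $d_\gamma=\lim_iT_\gamma^i0$ is the unique fixed point. It is a pseudometric bounded by $1/(1-\gamma)$, and the optimal value function satisfies $|V^*(s)-V^*(t)|\le d_\gamma(s,t)$ (Ferns et al. 2004). The case $A=1$ covers Markov chains and the on-policy metric of Castro (2020).

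We write $T=T_\gamma$, and $Z(f)$ for the partition into zero-distance classes of a pseudometric $f$. Norms are $\ell_\infty$, $\log$ is binary, and $\widetilde O$ hides powers of $\log n$.

Behavioral metrics for probabilistic systems were developed by Desharnais et al. (2004). They are computable in polynomial time for Markov chains (Chen, van Breugel and Worrell 2012) and for MDPs (Suilen and Pérez 2026). These algorithms, the on-the-fly method of Bacci et al. (2013) and the transport method of Calo et al. (2024) all process $\Omega(n^2)$ pairs in the worst case. Learned surrogates (Castro et al. 2021; Zhang et al. 2021) scale well but do not enclose $d_\gamma$.

Two elementary sub-quadratic estimates are available. Unrolling one pair to depth $i$ takes time exponential in $i$ and has additive error $\gamma^i/(1-\gamma)$, so it cannot resolve small distances. The depth at which partition refinement separates a pair estimates $\log(1/d_\gamma)$, but with a loss that depends on the smallest gaps between probabilities and between rewards. We know of no earlier worst-case sub-quadratic algorithm with the guarantee of Theorem 1, even for a single pair.

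Our tools have the following origins. Lemma 9 is Indyk's (2001) decomposition of $\ell_\infty$, which he later extended to product metrics (Indyk 2002). Building spanners by near-neighbor search appears in Har-Peled, Indyk and Sidiropoulos (2013) and Andoni et al. (2026). Lemma 10 combines distance-to-set embeddings (Matoušek 1996) with the region growing of Awerbuch et al. (1998). We also use dominance decomposition (Bentley 1980), the restriction of each scale to a window of weights (Klein and Subramanian 1997), and the smaller-half rule (Hopcroft 1971; Derisavi, Hermanns and Sanders 2003). What we add is the reduction of nested transport to $\ell_\infty$ search, and a scale-by-scale fixed-point iteration that converts distortion into discount.

## 3 Algorithms: a Layered Iteration and Its Search Core

We assume $m\ge2$ and $n$ sufficiently large, and set
$$k=\lceil\log\log n\rceil,\qquad h=\Big\lfloor\frac{\log\log n}{3\log(Am^2)}\Big\rfloor,\qquad \kappa=2k\lceil\log\log 4n\rceil+2,$$
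$$\Lambda=24\kappa,\qquad K=128k\Lambda,\qquad \varepsilon=\frac{\lceil\ln K\rceil}{h},\qquad \beta=(1-\varepsilon)\gamma .$$
Thus $K=O((\log\log n)^3)$ and $(1-\varepsilon)^h\le1/K$. Step $j$ works at scale $r_j=n2^{-j}$ with resolution $\eta_j=r_j/(16n\Lambda)$.

The algorithm starts from $f_0=0$. Given $f_j$, let $g_j=T^hf_j$ and $Q_j=Z(g_j)$. A **layer** at step $j$ is a map $\psi_j:\mathcal S\to\{0,\eta_j,\dots,n\eta_j\}^D$ such that the pseudometric
$$f_{j+1}(s,t)=\max\{f_j(s,t),\ \|\psi_j(s)-\psi_j(t)\|\}$$
has two properties:

- **(L1)** $f_{j+1}\le g_j$.
- **(L2)** If $g_j(s,t)\ge r_j/4$, then $f_{j+1}(s,t)\ge r_j/K$.

The dimension will be $D=O(n^{2/k}\log^2n)$. Appendix A fixes the number of steps $J=\widetilde O(n)$ and a window length $L=\widetilde O(1)$. For $i<0$, put $Q_i=\{\mathcal S\}$ and $\psi_i=0$. A class of $Q_j$ is **young** if it is not a class of $Q_{j-L}$.

**Algorithm 1 (layered iteration).** For $j=0,\dots,J-1$:

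1. Update $Q_j$ by partition refinement. Let $Y_j$ contain one state from each young class.
2. Build a sparse graph on $Y_j$ that approximately preserves the $g_j$-distances below $r_j$ (Appendix C).
3. Convert the graph into coordinates $\psi_j$ on the young classes, and set $\psi_j=0$ elsewhere (Appendix D).

Return $\hat d=T^hf_J$, which is evaluated on demand.

Step 2 is the search core. It enumerates rounded descriptions of depth-$h$ coupling strategies, which we call *patterns*. By max-flow/min-cut, a pattern is feasible for $(s,t)$ exactly when certain numbers computed from $s$ alone are bounded by numbers computed from $t$ alone. Sorting therefore groups the feasible pairs into product sets. Within a product set, what remains is a proximity search in $\ell_\infty$.

Distances may be exponentially small, so there may be $\Omega(n)$ scales. Restricting each step to young classes keeps the total work almost linear.

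## 4 Guarantees

**Assumption 1 (Bounded branching and precision).** $A$ and $m$ are constants. The rewards, probabilities and discount are given as fractions with numerators and denominators below $2^b$, where $b=\widetilde O(1)$.

**Theorem 1 (Almost-linear discount sandwich).** *Under Assumption 1, Algorithm 1 is deterministic, runs in time $n^{1+O(1/\log\log n)}$, and represents a pseudometric $\hat d$ with*
$$d_{(1-\varepsilon)\gamma}(s,t)\le\hat d(s,t)\le d_\gamma(s,t)\quad\text{for all }s,t,\qquad \varepsilon=O\Big(\frac{\log\log\log n}{\log\log n}\Big).$$
*For any pair, lower and upper bounds on $\hat d(s,t)$ with relative error $2^{-b}$ can be computed in time $n^{O(1/\log\log n)}$. None of these bounds depends on $\gamma$.*

*Proof in Appendices A–D.* In particular, $\hat d$ vanishes exactly on bisimilar pairs. When transitions are deterministic there are no couplings to enumerate, and $h$ can be much larger.

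**Theorem 2 (Deterministic MDPs).** *Fix $\delta>0$. For deterministic MDPs satisfying Assumption 1, the same sandwich holds with $\varepsilon=O(\log\log\log n/\log n)$, preprocessing time $O(n^{1+\delta})$ and query time $O(n^\delta)$.*

*Proof in Appendix D.* One might prefer a multiplicative approximation at the given discount. The next result shows what that would entail.

**Proposition 3 (The cost of removing the slack).** *Fix a rational $\gamma\in(0,1)$, $\delta\in(0,1)$, $A=4$ and $m=2$. Suppose that one of the following holds for a single given pair $(s,t)$.*

*(i) The distance $d_\gamma(s,t)$ can be approximated within a factor $2^{n^{\delta/4}}$ in time $O(n^{2-\delta})$.*

*(ii) For every constant $c$, a number in $[d_{(1-\varepsilon)\gamma}(s,t),\,d_\gamma(s,t)]$ with $\varepsilon=(\log n)^{-c}$ can be found in time $O(n^{2-\delta})$.*

*Then satisfiability of Boolean circuits with $N$ inputs and any fixed polynomial size is decidable in time $2^{(1-\delta^2/4)N}\operatorname{poly}(N)$.*

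*Proof in Appendix F.* We reduce from unrestricted circuits because a refutation of the Exponential Time Hypothesis has been announced (OpenAI 2026), so bounded-width formulas are no longer a sound basis for hardness. We know of no algorithm with the stated running time for general circuits.

### Certificates on All Pairs and Downstream Aggregation

In this subsection $\gamma$ is fixed, and constants may depend on it.

**Corollary 4 (Two-sided certificate).** *Two runs of Algorithm 1 give pseudometrics $\hat d^-\le d_\gamma\le\hat d^+$ such that, on every pair,*
$$\hat d^+-\hat d^-=O(\varepsilon),\qquad \hat d^+\le O(1)\cdot(\hat d^-)^{1-O(\varepsilon)}.$$
*For each constant $c$, all distances of at least $n^{-c}$ are therefore certified within a factor $n^{o(1)}$. In the setting of Theorem 2 this factor is $(\log\log n)^{O(1)}$.*

Let $\mathcal N(\tau)$ be the least number of parts in a partition of $\mathcal S$ whose parts have $d_\gamma$-diameter at most $\tau$.

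**Corollary 5 (Bicriteria-optimal aggregation).** *Fix $c$. Given $\tau\in[n^{-c},1]$, one can compute in time $n^{1+o(1)}$ a partition whose parts have $d_\gamma$-diameter at most $\tau$, and whose number of parts is at most*
$$\mathcal N\big(\tau^{1+O(\varepsilon)}/(\log\log n)^{O(1)}\big).$$
*In particular, $V^*$ varies by at most $\tau$ within each part.*

*Proofs in Appendix E.*

## 5 Discussion

**Why no coverage term appears.** A layer assigns coordinates to states, so it carries information about pairs that were never evaluated. The search also reads individual rewards and transitions. It therefore lies outside the reward-oblivious class for which Shihab and Mondal prove their quadratic bound.

**Limits of the guarantee.** The sandwich is narrow when $\varepsilon$ is small compared with $1-\gamma$. For stochastic MDPs our $\varepsilon$ decays very slowly, and it is below one only for astronomically large $n$. Theorem 1 is thus a complexity result and does not yield a practical solver. If one only wants a single distance to constant additive error, local unrolling is simpler.

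**Open questions.** Theorem 1 reaches $\varepsilon\approx1/\log\log n$, while Proposition 3 concerns inverse-polylogarithmic $\varepsilon$. The range in between is open for stochastic MDPs. So is the case of unbounded transition support.

## 6 Conclusion

The bisimulation metric of any MDP with bounded branching can be computed on all pairs in almost-linear time, up to a vanishing change in the discount. The algorithm constructs its own indexing embedding, one scale at a time, and the change in the discount absorbs the distortion of that embedding.

# Technical Appendix

## A Any Sequence of Layers Gives the Sandwich

**Setup.** List $m$ successors for each $(s,a)$, padding with entries of probability zero. Let $p_a(s)\in[0,1]^m$ be their probabilities. Couplings are then $m\times m$ matrices.

Put $\nu=2^{-2mb}$ and $\mu=(\gamma\nu)^h$. Every nonzero reward difference is at least $\nu$. So is every nonzero entry of a vertex of a coupling polytope, because such an entry is an integer combination of the $2m$ marginals.

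For a partition $\Pi$, let $F(\Pi)$ group the states that, under every action, have equal rewards and equal probabilities of entering each class of $\Pi$. Refining $\Pi$ refines $F(\Pi)$.

**Lemma 6 (Basic properties).**

*(a) $T$ is monotone, preserves pseudometrics, and satisfies $T(f+c)=Tf+\gamma c$ for constants $c\ge0$.*

*(b) $Z(Tf)=F(Z(f))$ for every pseudometric $f$.*

*(c) If all nonzero values of $f$ are at least $x$, where $x\le1$, then all nonzero values of $Tf$ are at least $\gamma\nu x$.*

*(d) $T^h(d_\beta/K)\ge d_\beta$.*

*Proof.* Part (a) is standard. For (b), a coupling of zero cost exists exactly when the class probabilities agree. For (c), a positive value comes either from a reward difference, or from an optimal vertex coupling that puts mass at least $\nu$ on a pair with $f\ge x$.

For (d), let $i\ge1$. Since $\gamma(1-\varepsilon)^i=(1-\varepsilon)^{i-1}\beta$ and reward differences are nonnegative,
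$$T\big((1-\varepsilon)^id_\beta\big)\ge(1-\varepsilon)^{i-1}T_\beta d_\beta=(1-\varepsilon)^{i-1}d_\beta .$$
Apply this $h$ times, starting from $1/K\ge(1-\varepsilon)^h$. ∎

The sequences $f_j$ and $g_j$ are nondecreasing, so $Q_{j+1}$ refines $Q_j$. By (L1) and induction, $f_j\le g_j\le d_\gamma$. Nonzero values of $f_j$ are at least $\eta_j$, and $\eta_j\le1$. Lemma 6(c) therefore gives
$$g_j(s,t)>0\ \Longrightarrow\ g_j(s,t)\ge\mu\eta_j. \tag{1}$$
Let $J$ be the least index with $r_J\le(\beta\nu)^n$. Then $J=\widetilde O(n)$.

**Lemma 7 (Progress).** *For every $j$, if $d_\beta(s,t)\ge r_j$ then $f_j(s,t)\ge d_\beta(s,t)/K$. Moreover, $d_\beta\le T^hf_J\le d_\gamma$.*

*Proof.* The first claim is vacuous for $j=0$, since $d_\beta\le1/\varepsilon<n$. Suppose it holds for $j$. Then $f_j+r_j/K\ge d_\beta/K$ everywhere, and Lemma 6(a,d) gives
$$g_j\ge d_\beta-r_j/K\ge d_\beta-r_j/4 .$$
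A pair with $r_j/2\le d_\beta<r_j$ thus has $g_j\ge r_j/4$. By (L2) it has $f_{j+1}\ge r_j/K\ge d_\beta/K$. Pairs with $d_\beta\ge r_j$ are covered by $f_{j+1}\ge f_j$.

The partitions $Z(T_\beta^i0)=F^i(\{\mathcal S\})$ stabilize within $n$ steps. Hence $d_\beta(s,t)>0$ implies $T_\beta^n0(s,t)>0$. Lemma 6(c) at discount $\beta$ then gives $d_\beta(s,t)\ge(\beta\nu)^n\ge r_J$. So $d_\beta/K\le f_J\le d_\gamma$ everywhere. Applying $T^h$ and Lemma 6(d) finishes the proof. ∎

Set $L=L_1+L_2$, where $L_1=\lceil\log(4n\Lambda/\mu)\rceil$ and $L_2=\lceil\log(K/\mu)\rceil$. Let $\Phi_j=(\psi_i)_{j-L<i<j}$ be the concatenation of the recent layers. The next lemma uses only layers before step $j$.

**Lemma 8 (Window).** *If $Q_{j-L}$ separates $s$ and $t$, then $f_j(s,t)\ge r_j/\mu$. Otherwise $f_j(s,t)=\|\Phi_j(s)-\Phi_j(t)\|$.*

*Proof.* Let $i=j-L$. If $Q_i$ separates the pair, then $i\ge0$, and (1) gives $g_{i+L_1}(s,t)\ge\mu\eta_i\ge r_{i+L_1}/4$. By (L2), $f_j(s,t)\ge r_{i+L_1}/K\ge r_j/\mu$. Otherwise (L1) shows that every layer of index at most $i$ agrees on $s$ and $t$. ∎

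## B Two Geometric Tools

**Lemma 9 (Covers in $\ell_\infty$; after Indyk 2001).** *Given $N\le2n$ points in $\mathbb R^\Delta$ with $1\le\Delta\le n$, one can compute in time $\widetilde O(\Delta^2N^{1+1/k})$ clusters of diameter at most $\kappa$ and total size at most $2N^{1+1/k}$, such that any two points at distance at most $1$ share a cluster.*

*Proof.* Put $p=1+1/k$ and $\varrho=k\lceil\log\log4n\rceil$, so that $\kappa=2\varrho+2$. Let $z$ be a coordinatewise median of the points.

*Dense case.* Suppose at least half the points are within $\varrho$ of $z$. Output the points within $\varrho+1$ of $z$ as a cluster, and recurse on the points farther than $\varrho$. A pair at distance at most $1$ lies in the cluster or survives in the recursive call.

*Sparse case.* Otherwise there are a coordinate and a sign for which more than a $1/(4\Delta)$ fraction of the points have signed offset from $z$ greater than $\varrho$. Let $\varphi_i$ be the fraction with offset greater than $i$. Then $\varphi_0\le1/2$. Some integer $0\le i<\varrho$ has $\varphi_{i+1}\ge\varphi_i^p$, since otherwise
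$$\varphi_\varrho<2^{-p^\varrho}\le1/(4n).$$
Recurse on the points with offset at most $i+1$, and on those with offset greater than $i$. Every pair at distance at most $1$ survives in one of the two calls. Their sizes satisfy
$$N_1^p+N_2^p\le(1-\varphi_{i+1}+\varphi_i^p)N^p\le N^p .$$

The size bound follows by induction, using $N+2(N/2)^p\le2N^p$ in the dense case. Each recursive call has at most a $1-1/(4\Delta)$ fraction of its parent's points, so the depth is $\widetilde O(\Delta)$. Each level holds at most $N^p$ points and costs $\widetilde O(\Delta)$ per point. ∎

**Lemma 10 (Separating coordinates).** *Let $G=(Y,E)$ be a simple graph with $|Y|\le n$ and edge lengths in $\{0,\dots,n\}$. Put $M=|Y|+2|E|$. In time $\widetilde O(M^{1+2/k})$ one can compute $\chi:Y\to\{0,\dots,n\}^D$, with $D=O(n^{2/k}\log^2n)$, such that*
$$\|\chi(s)-\chi(t)\|\le\operatorname{dist}_G(s,t),\qquad \operatorname{dist}_G(s,t)\ge n\ \Longrightarrow\ \|\chi(s)-\chi(t)\|\ge\frac n{8k}.$$

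*Proof.* Let $\omega=n/(4k)$. We form *cores* in phases until every vertex belongs to one. A phase starts with $G'=G$, and the vertices not yet in a core are *live*.

While a live vertex $v$ exists, let $B_i$ be the ball of radius $i\omega$ around $v$ in $G'$. Consider two quantities of a ball: its number of live vertices, and its volume $\sum(1+\deg_G)$. Take the least $i\ge0$ such that neither grows by more than a factor $M^{1/k}$ from $B_i$ to $B_{i+1}$. Both lie in $[1,M]$, so each can exceed this growth at most $k-1$ times. Hence $i\le2k-2$. The live vertices of $B_i$ become a core, all vertices of $B_{i+1}$ cease to be live, and $B_i$ is deleted from $G'$.

No deleted vertex is within $G$-distance $\omega$ of a live one. Indeed, by induction every path of length at most $\omega$ from a live vertex lies in $G'$. If such a path meets $B_i$, that vertex lies in $B_{i+1}$ and ceases to be live. So the cores of one phase are more than $\omega$ apart, and each has diameter at most $(4k-4)\omega$.

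The deleted balls are disjoint, so Dijkstra's algorithm runs a phase in time $\widetilde O(M^{1+1/k})$. A phase puts at least an $M^{-1/k}$ fraction of the remaining vertices into cores. There are thus $O(M^{1/k}\log n)$ phases, where $M\le n^2$.

Number the cores of each phase with $\lceil\log n\rceil$ bits. For each phase, bit position and bit value, let $X$ be the union of the matching cores, and add the coordinate $\min\{n,\operatorname{dist}_G(\cdot,X)\}$. Each coordinate is 1-Lipschitz and costs one shortest-path computation.

Suppose $\operatorname{dist}_G(s,t)\ge n=4k\omega$, and let $C$ be the core of $s$. Then $t$ is at distance at least $4\omega$ from $C$. At most one core of the same phase is within $\omega/2$ of $t$, and some $X$ contains $C$ but not that core. Its coordinate is $0$ at $s$ and exceeds $\omega/2=n/(8k)$ at $t$. ∎

## C Finding Close Pairs under Nested Transport

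**Proposition 11.** *Let $Y$ consist of states in distinct classes of $Q_j$. Suppose $\Phi_j(s)$ and the name of the $Q_{j-L}$-class of any state $s$ can be looked up in time $n^{O(1/k)}$. Then in time $|Y|\,n^{O(1/k)}$ one can build a graph on $Y$ in which any $s,t$ with $g_j(s,t)<r_j$ are joined by a walk of total $g_j$-weight at most $\Lambda g_j(s,t)$.*

*Proof.* Define the grids
$$\Gamma=\{0\}\cup\{\mu\eta_j(1+\tfrac1h)^i\le2r_j/\mu\},\qquad \Gamma'=\{0\}\cup\{\nu(1+\tfrac1h)^i\le2\},$$
where $i$ ranges over the nonnegative integers. Both have size $\widetilde O(1)$.

**Patterns.** A pattern is a rooted tree with all leaves at depth $h$, labeled as follows.

- An internal node $w$ has, for each action $a$, a number $\rho_{w,a}\in\Gamma$ and a nonzero $m\times m$ matrix $c_{w,a}$ over $\Gamma'$. It has one child $w(a,x,y)$ for each positive entry $c_{w,a}(x,y)$.
- A leaf $w$ has a positive number $\theta_w\in\Gamma$.

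Set $\operatorname{val}(w)=\theta_w$ at leaves, and at internal nodes set
$$\operatorname{val}(w)=\max_a\Big[\rho_{w,a}+\gamma\sum_{x,y:\,c_{w,a}(x,y)>0}c_{w,a}(x,y)\operatorname{val}(w(a,x,y))\Big].$$
The value of the pattern is the value of its root.

A pair $(s,t)$ places two states $u_w(s)$ and $v_w(t)$ at each node $w$. At the root they are $s$ and $t$. At $w(a,x,y)$ they are the $x$-th $a$-successor of $u_w(s)$ and the $y$-th $a$-successor of $v_w(t)$. Note that $u_w(s)$ does not depend on $t$, and $v_w(t)$ does not depend on $s$.

The pair *fits* the pattern if:

- **(F1)** $|R(u_w(s),a)-R(v_w(t),a)|\le\rho_{w,a}$ for all internal $w$ and all $a$.
- **(F2)** For all internal $w$ and all $a$, the vectors $p_a(u_w(s))$ and $p_a(v_w(t))$ have a coupling bounded entrywise by $c_{w,a}$.
- **(F3)** At each leaf, $u_w(s)$ and $v_w(t)$ lie in the same class of $Q_{j-L}$.

For $z\ge1$, the pair is *$z$-close* if it fits and $f_j(u_w(s),v_w(t))\le z\theta_w$ at every leaf. For a node $w$ at depth $i$, write $G_w=(T^{h-i}f_j)(u_w(s),v_w(t))$.

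**Soundness.** *If $(s,t)$ is $z$-close for a pattern of value $V$, then $g_j(s,t)\le zV$.*

The inequality $G_w\le z\operatorname{val}(w)$ holds at the leaves. It passes from children to their parent by (F1) and the couplings in (F2).

**Completeness.** *If $0<g_j(s,t)<r_j$, then $(s,t)$ is 1-close for some pattern of value at most $8g_j(s,t)$.*

Build the pattern from the root down. At a node of depth $i<h$, choose for each action an optimal vertex coupling for the cost $T^{h-i-1}f_j$. Round its entries up to $\Gamma'$ to obtain $c_{w,a}$. This gives (F2).

Every child $w'$ of $w$ carries mass at least $\nu$, so $G_w\ge\gamma\nu G_{w'}$. Hence $G_w<r_j/\mu$ at every node, and Lemma 8 gives (F3).

Each reward difference at $w$ is at most $G_w$. It is either zero or at least $\nu\ge\mu\eta_j$. Round it up to $\Gamma$ to obtain $\rho_{w,a}$. At a leaf, round $\max\{G_w,\mu\eta_j\}$ up to $\Gamma$ to obtain $\theta_w$. The pair is now 1-close.

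Each rounding loses at most a factor $1+1/h$. Induction from the leaves gives, at depth $i$,
$$\operatorname{val}(w)\le(1+1/h)^{h-i+1}(G_w+\mu\eta_j).$$
At the root this is at most $4(g_j(s,t)+\mu\eta_j)$, which is at most $8g_j(s,t)$ by (1).

**The fitting pairs form product sets.** A pattern has at most $W=(h+1)(Am^2)^h\le\sqrt{\log n}$ nodes. By max-flow/min-cut, probability vectors $p,p'$ have a coupling bounded by $c$ if and only if
$$p(I)\le p'(I')+\sum_{x\in I,\ y\notin I'}c(x,y)\qquad\text{for all }I,I'\subseteq\{1,\dots,m\}.$$
Each instance of (F1) or (F3) amounts to two inequalities, using integer class names for (F3). So, for a fixed pattern, fitting is a conjunction of $O(W)$ comparisons of the form $\alpha(s)\le\alpha'(t)$.

Make a left copy and a right copy of $Y$. For each comparison, sort the $2|Y|$ values, putting left before right on ties, and write their distinct ranks in binary. The comparison holds exactly when, at some bit position, the left rank has $0$, the right rank has $1$, and all higher bits agree.

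Enumerate one position for each comparison. For each such choice, discard the copies having a wrong bit, and bucket the others by their tuple of higher-bit prefixes. Every left–right pair in a bucket fits the pattern. Conversely, every fitting pair shares a bucket for some choice.

The number of combinations of a pattern and a choice of positions is
$$(\log n)^{O(W)}=2^{O(\sqrt{\log n}\,\log\log n)}\le n^{1/k}.$$
For each combination, the buckets have total size at most $2|Y|$.

**The graph.** Within a bucket, map a left copy $s$ to the point $(\Phi_j(u_w(s))/\theta_w)_w$, where $w$ ranges over the leaves. Map a right copy $t$ to $(\Phi_j(v_w(t))/\theta_w)_w$. The dimension is at most $WLD=n^{O(1/k)}\le n$. By (F3) and Lemma 8, a left–right pair is $z$-close exactly when its points are within distance $z$.

Apply Lemma 9 to each bucket. In each cluster that meets both sides, pick a left copy $s_0$ and a right copy $t_0$. Join $t_0$ to all left members and $s_0$ to all right members. Identify copies with their states, and drop loops and repeated edges. The total time, and hence the number of edges, is $|Y|n^{O(1/k)}$.

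Take distinct $s,t\in Y$ with $g_j(s,t)<r_j$. By completeness they share a cluster for a pattern of value at most $8g_j(s,t)$. The pairs $(s,t_0)$, $(s_0,t_0)$ and $(s_0,t)$ are $\kappa$-close for that pattern. By soundness, the walk $s,t_0,s_0,t$ has weight at most $24\kappa\,g_j(s,t)=\Lambda g_j(s,t)$. ∎

## D Proofs of Theorems 1 and 2

**Constructing a layer.** Apply Proposition 11 to $Y_j$. Put $\xi_j=\Lambda\eta_j=r_j/(16n)$. For each edge $e$, compute an estimate $\tilde g(e)\in[g_j(e)/2,\,g_j(e)]$, and give $e$ the length $\min\{n,\lfloor\tilde g(e)/\xi_j\rfloor\}$. Obtain $\chi$ from Lemma 10. On a young class with representative $s$, set $\psi_j=\eta_j\chi(s)$. Elsewhere set $\psi_j=0$.

We check (L1) and (L2), recalling that $f_j\le g_j$ and $\|\psi_j(s)-\psi_j(t)\|\le n\eta_j\le r_j$. Both are trivial when $s$ and $t$ share a class of $Q_j$.

Suppose their classes differ and one is not young. Then $Q_{j-L}$ separates $s$ and $t$, so $f_j(s,t)\ge r_j$ by Lemma 8. Hence $f_{j+1}(s,t)=f_j(s,t)$, and both properties hold.

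Suppose both classes are young. The functions $f_j$, $g_j$ and $\psi_j$ depend only on classes of $Q_j$, so we may assume $s,t\in Y_j$.

- For (L1), the case $g_j(s,t)\ge r_j$ is immediate. Otherwise the graph distance is at most $\Lambda g_j(s,t)/\xi_j=g_j(s,t)/\eta_j$, so $\|\psi_j(s)-\psi_j(t)\|\le g_j(s,t)$.
- For (L2), let $g_j(s,t)\ge r_j/4=4n\xi_j$. Consider a simple $s$–$t$ path with no edge of length $n$. By the triangle inequality for $g_j$, its length is at least $g_j(s,t)/(2\xi_j)-n\ge n$. So the graph distance is at least $n$, and $\|\psi_j(s)-\psi_j(t)\|\ge n\eta_j/(8k)=r_j/K$.

Lemma 7 now gives the sandwich. It remains to bound the running time.

**The number of young classes.** A refining sequence of partitions of $\mathcal S$ contains fewer than $2n$ distinct sets. Each is young for at most $L$ steps. Therefore
$$\sum_j|Y_j|\le2nL=\widetilde O(n). \tag{2}$$

**Maintaining the partitions.** We maintain $F^i(Z(f_j))$ for each level $i=0,\dots,h$. By Lemma 6(b), level $h$ is $Q_j$. Each level is initialized by sorting and only becomes finer as $j$ grows. Classes have names, sizes and member lists. When a class splits, a largest part keeps the name and the other parts receive fresh names. A state is thus renamed at most $\log n$ times per level.

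At level $0$, a class of $Z(f_j)$ is a union of classes of $Q_j$. It can split only if it contains at least two of them, and in that case all of them are young by Lemma 8. We find the splits by grouping the young classes by their level-0 name and their value of $\psi_j$. Apart from renaming, this costs $\widetilde O(D|Y_j|)$.

At level $i\ge1$, the *signature* of a state lists its rewards and its distributions over the names of level $i-1$. Call a state *touched* if one of its positive-probability successors was just renamed at level $i-1$. The untouched members of a class keep their common signature. Touched members differ from them, because they give mass to a fresh name. So it suffices to sort the touched states by class and signature.

There are at most $nAm$ transitions, so all renaming and touching costs $\widetilde O(n)$ in total. Recording the splits at level $h$ gives the lists of young classes.

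**Evaluating distances.** Each state stores its $O(\log n)$ changes of name at level $h$, together with the steps at which they occur. Layer values are stored by step and class name. Any past class name can then be retrieved in time $\widetilde O(1)$, and any $\psi_i(s)$ in time $\widetilde O(D)$.

To evaluate $f_j(s,t)$, find by binary search the first $i<j$ for which $Q_i$ separates the pair. If there is none, the value is zero. Layers before $i$ agree on the pair. Layers from $i+L$ onward contribute at most $r_{i+L}$, which is at most $f_{i+L}(s,t)$ by Lemma 8. So we need to read at most $L$ layers.

To evaluate $T^hf_j(s,t)$, unroll the operator to depth $h$, which takes $(Am^2)^h$ evaluations of $f_j$. Reward differences and the constantly many vertex couplings at each node are computed exactly. All other operations are sums, products, minima and maxima of nonnegative numbers. Floating-point arithmetic with $\widetilde O(1)$ bits and directed rounding therefore gives lower and upper bounds with relative error $2^{-b}$. This supplies both the estimates $\tilde g$ and the final queries in time $n^{O(1/k)}$.

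The scale $2^{-j}$ is always stored by its exponent. It cancels in the coordinates $\Phi_j/\theta_w$. The remaining exact comparisons are between $\widetilde O(1)$-bit rationals multiplied by powers of two, so each takes time $\widetilde O(1)$.

**Total.** Apart from partition maintenance, step $j$ costs $\widetilde O(1)+|Y_j|\,n^{O(1/k)}$. By (2) and $J=\widetilde O(n)$, the total is $n^{1+O(1/k)}$. This proves Theorem 1. ∎

**Proof of Theorem 2.** Let $k$ be a large constant and $h=\lfloor\log n/(k\log 2A)\rfloor$. Define the other parameters as before. Then $K=O(\log\log n)$, $\varepsilon=O(\log\log\log n/\log n)$ and $L=\widetilde O(1)$. Writing $s_i,t_i$ for the states reached after $i$ actions,
$$g_j(s,t)=\max_{a_0,\dots,a_{h-1}}\Big[\sum_{i<h}\gamma^i|R(s_i,a_i)-R(t_i,a_i)|+\gamma^hf_j(s_h,t_h)\Big].$$
Evaluating this takes $A^h\le n^{1/k}$ evaluations of $f_j$. Only Proposition 11 needs a new proof.

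Bucket the states of $Y$ by the tuple of $Q_{j-L}$-classes of their $A^h$ endpoints $s_h$. If $g_j(s,t)<r_j$, then $f_j(s_h,t_h)<r_j/\mu$ for every action sequence. By Lemma 8, $s$ and $t$ then share a bucket.

Map $s$ to the vector that lists, for every action sequence, $\gamma^h\Phi_j(s_h)$ and all $2^h$ signed sums $\sum_{i<h}\pm\gamma^iR(s_i,a_i)$. The dimension is $n^{O(1/k)}\le n$. Within a bucket, Lemma 8 shows that the distance between two such vectors lies in $[g_j/2,\,g_j]$.

For each power of two $x\in[\mu\eta_j,2r_j]$, apply Lemma 9 to each bucket with unit of length $x$, and put a star on each cluster. That algorithm uses $x$ only to compare coordinate differences with multiples of $x$, so a tiny unit costs nothing extra. For distinct $s,t\in Y$ with $g_j(s,t)<r_j$, (1) provides an $x$ with $g_j(s,t)\le x<2g_j(s,t)$. The corresponding star joins them by a walk of weight at most $4\kappa x\le\Lambda g_j(s,t)$.

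The total time is $n^{1+O(1/k)}$ and the query time is $n^{O(1/k)}$, with absolute constants in the exponents. Choose $k$ large enough in terms of $\delta$. ∎

## E Certificates and Aggregation: Proofs

**Lemma 12 (Changing the discount).** *Let $0<\sigma<\lambda<1$ and $\alpha=\ln\lambda/\ln\sigma$. On every pair,*
$$0\le d_\lambda-d_\sigma\le\frac{\lambda-\sigma}{(1-\lambda)^2},\qquad (1-\lambda)d_\lambda\le\frac2\lambda\big((1-\lambda)d_\sigma\big)^\alpha .$$

*Proof.* Monotonicity gives $d_\sigma\le d_\lambda$. The additive bound follows from
$$\|d_\lambda-d_\sigma\|\le\lambda\|d_\lambda-d_\sigma\|+(\lambda-\sigma)\|d_\sigma\|.$$
By induction, $T_\lambda^i0\le(\lambda/\sigma)^iT_\sigma^i0$. So for every integer $i\ge0$,
$$d_\lambda\le(\lambda/\sigma)^id_\sigma+\lambda^i/(1-\lambda).$$
Fix a pair and put $x=(1-\lambda)d_\sigma\le1$. If $x=0$, let $i\to\infty$. Otherwise choose $i$ with $\sigma^{i+1}<x\le\sigma^i$. Then $(1-\lambda)d_\lambda\le2\lambda^i\le2x^\alpha/\lambda$. ∎

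**Proof of Corollary 4.** Run the algorithm at $\gamma$ and at $\gamma^+=\gamma/(1-\varepsilon)$, which is bounded away from $1$ for large $n$. The outputs satisfy
$$d_\beta\le\hat d^-\le d_\gamma\le\hat d^+\le d_{\gamma^+}.$$
Apply Lemma 12 with $\sigma=\beta$ and $\lambda=\gamma^+$, for which $\alpha=1-O(\varepsilon)$. When $d_\gamma\ge n^{-c}$, the ratio $\hat d^+/\hat d^-$ is at most $O(1)\cdot n^{O(\varepsilon)}$. Substituting the two values of $\varepsilon$ gives the stated factors. ∎

**Proof of Corollary 5.** Run $j=\lceil\log(2n/\tau)\rceil$ steps at discount $\gamma^+$. Then $f_j\le d_{\gamma^+}$, and Lemma 7 gives $d_\gamma\le\max\{\tau/2,Kf_j\}$. Also $f_j$ is an $\ell_\infty$ distance in dimension $jD=n^{o(1)}$. Apply Lemma 9 with unit of length $x=\tau/(2K\kappa)$. Every cluster has $d_\gamma$-diameter at most $\tau/2$.

Scan the states. Whenever a state is unassigned, make it a center, and assign to it itself and all unassigned members of the clusters containing it. Each cluster is scanned at most once, and each resulting part has diameter at most $\tau$.

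No two centers share a cluster, so their $d_{\gamma^+}$-distance exceeds $x$. By Lemma 12, their $d_\gamma$-distance exceeds some $\tau'=\Omega(x^{1+O(\varepsilon)})$. A partition of diameter at most $\tau'$ must put all centers in different parts. Hence there are at most $\mathcal N(\tau')$ centers. ∎

## F Proof of Proposition 3

Splitting an assignment between two automata follows Wehar (2016); see also Groote and Martens (2024). We use couplings to handle the AND gates of an arbitrary circuit.

**The gadget.** Assume $N$ is even. By doubling the circuit, assume that it consists of literals and at most $B=\operatorname{poly}(N)$ binary AND and OR gates. Actions are pairs $(a,a')\in\{0,1\}^2$. The gadget has zero rewards, two exit states $s',t'$, a left machine starting at $s$, and a right machine starting at $t$. It runs for $H=N/2+2B+1$ steps.

1. For $N/2$ steps, the left machine records the bits $a$ and the right machine records the bits $a'$. These form the two halves of an assignment. Both machines then point to the output gate.
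2. There follow $B$ rounds of two steps. In the first step each machine flips a fair coin. In the second, under action $(a,a')$, both move to child $a$ of an OR gate, move to child $a\oplus a'$ of an AND gate, or stay at a literal. At an AND gate, the left machine records a failure if $a$ differs from its coin, and the right machine does so if $a'$ differs from its coin.
3. The machine holding the variable of the final literal also records a failure if that literal is false. A machine with a failure moves to $s'$ or $t'$ with probability $1/2$ each. Otherwise the left machine moves to $s'$ and the right machine moves to $t'$.

The gadget has $2^{N/2}\operatorname{poly}(N)$ states.

**Its distance.** Unrolling $T$ gives a game in which the maximizer sees both states and picks an action, after which the minimizer picks a coupling. The last transport costs $d_\gamma(s',t')$ if neither machine has failed, and at most half of that otherwise.

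If the circuit is satisfiable, the maximizer enters a satisfying assignment, picks true children of OR gates, and reports the coins at AND gates. No machine fails, so $d_\gamma(s,t)=\gamma^Hd_\gamma(s',t')$.

If it is unsatisfiable, the output gate is false for every assignment. At each false AND gate, the minimizer couples the coins so that their XOR names a false child. Either a coin is misreported or the play ends at a false literal. Hence $d_\gamma(s,t)\le\frac12\gamma^Hd_\gamma(s',t')$.

**Amplification.** Chain $q$ gadgets, using the start states of each as the exits of the previous one. End in two absorbing states with rewards $1$ and $0$. This gives $n=q2^{N/2}\operatorname{poly}(N)$ states. At every discount $\gamma$, the initial pair has
$$(1-\gamma)d_\gamma=\gamma^{qH}\ \text{ if satisfiable},\qquad (1-\gamma)d_\gamma\le2^{-q}\gamma^{qH}\ \text{ otherwise}.$$

For (i), take $q=\lceil2^{\delta N/4}\rceil$. For large $N$ we have $n\le2^{0.8N}$, so $n^{\delta/4}=o(q)$ and the approximation distinguishes the two cases. The time is $\widetilde O(n^{2-\delta})=2^{(1-\delta^2/4)N}\operatorname{poly}(N)$.

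For (ii), take $q=1$. Since $\log n\ge N/2$, a large constant $c$ gives $\varepsilon\le1/(NH)$. In the satisfiable case the output is at least
$$d_{(1-\varepsilon)\gamma}=(1-o(1))\,\gamma^H/(1-\gamma).$$
In the unsatisfiable case it is at most $\frac12\gamma^H/(1-\gamma)$. The time is $2^{(1-\delta/2)N}\operatorname{poly}(N)$, which is within the claimed bound. ∎
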